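\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\dd}{\,{\rm d}}

\title{A second-moment proof of the almost sure convergence\\ of the Kernel GAN training objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel GANs are trained on an estimate of the Jensen-Shannon Divergence in which two kernel density estimates are evaluated at the sample points. Sinn and Rawat proved that this objective converges almost surely, using a uniform convergence theorem from the theory of empirical processes. We give a short, self-contained proof whose only probabilistic step is one variance computation. The idea is to spread each evaluation point over a ball that is small compared with the bandwidth. The objective and the error caused by the spreading then both become inner products in $L^2$, so uniform convergence is not needed. The proof applies to all square-integrable densities, continuous or not, and allows any dependence between the real and the generated sample.
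\end{abstract}

\section{INTRODUCTION}

With an optimal discriminator, the objective of a Generative Adversarial Network (GAN) is an affine function of the Jensen-Shannon Divergence between the data density and the generator density (Goodfellow et al.~\cite{Goodfellow}). Sinn and Rawat~\cite{SR} replaced both densities by kernel estimates and called the resulting method Kernel GANs. Their main result, Theorem~2.6 in~\cite{SR}, says that the regularized Kernel GAN objective converges almost surely to its population version as the sample size grows and the bandwidth shrinks.

The difficulty is that the density estimates are evaluated at the very points from which they were built. In~\cite{SR} this is handled by showing that the estimates converge uniformly on $\R^k$, and then applying the Strong Law of Large Numbers. Uniform convergence is taken from Gin\'e and Guillou~\cite{GG}. Their theorem rests on Talagrand's concentration inequality for empirical processes, on moment bounds for Vapnik-Chervonenkis (VC) classes, and on the VC property of the translates and dilates of the kernel.

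\textbf{Our contributions.} We prove the theorem in two elementary steps.
\begin{itemize}
\item First, kernel estimates converge almost surely in $L^2$. This follows by expanding a square: the cross terms are orthogonal, and the variance of their sum is summable in the sample size.
\item Second, $L^2$ convergence is enough. A deterministic inequality compares the objective with an inner product, and bounds the difference by another inner product. The limits of both are read off from the first step.
\end{itemize}
The argument uses no exponential inequality, covering argument or union bound over evaluation points, and it does not invoke the Strong Law of Large Numbers. It also shows that boundedness and uniform continuity of the densities can be replaced by square-integrability, under which uniform convergence is in general false.

\textbf{Related work.} We know of no published proof of the theorem other than that in~\cite{SR}. One can lighten that proof by replacing~\cite{GG} with the older uniform consistency theory for Riemann integrable kernels (Bertrand-Retali~\cite{BR}, Devroye and Wagner~\cite{DW}; see also Wu and Wu~\cite{WW}). This route approximates the kernel by step functions and still needs exponential bounds that hold simultaneously over a family of rectangles. We borrow from it the idea of controlling the kernel by its integrated oscillation. Moon et al.~\cite{Moon} study a closely related leave-one-out divergence estimator, and obtain mean square rates for smooth densities that are bounded away from zero on their support. Arguments that condition on the evaluation point require independence between the two samples, which is used neither in the proof in~\cite{SR} nor here.

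Our first step is classical in substance. The reduction of the integrated squared error to a degenerate $U$-statistic is the one used by Hall~\cite{Hall}, and much finer almost sure results are given by Gin\'e and Mason~\cite{GM}. We prove the little that we need. Spreading sample points over small neighbourhoods is also a familiar device, for instance in the estimation of classification errors (Braga-Neto and Dougherty~\cite{BD}). What we add is the second step, which uses this device to remove uniform convergence from the problem.

\textbf{Outline of this paper.} Section~\ref{sec:theory} states the results and explains the argument, and Section~\ref{sec:conclusions} concludes. Appendix~A.1 contains the complete proofs. Appendix~A.2, on which the proofs do not depend, discusses two conventions that are implicit in~\cite{SR}.

\section{THEORETICAL ANALYSIS}\label{sec:theory}

\subsection{Preliminaries}

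Densities and integrals refer to the Lebesgue measure on $\R^k$, and densities on a subset of $\R^k$ are extended by zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\R^k)$. Fix a generator $g_\theta$ with values in $\R^k$. Let $X_1,X_2,\ldots$ be the data, let $Z_1,Z_2,\ldots$ be the latent variables, and put $Y_i:=g_\theta(Z_i)$. We consider a function $K$ (\textbf{kernel}) and numbers $\sigma_n>0$ (\textbf{bandwidths}), and use the following assumptions:
\begin{itemize}
\item[(B1)] The $X_i$ are iid with density $p\in L^2$, and the $Y_i$ are iid with density $q\in L^2$.
\item[(B2)] $\sigma_n\to0$, $\;n\sigma_n^k\to\infty$, and $\sum_n n^{-2}\sigma_n^{-k}<\infty$.
\item[(B3)] $K$ is a bounded Borel probability density which has compact support and is continuous almost everywhere.
\end{itemize}
Nothing is assumed about the joint distribution of the two sequences. The density $q$ is denoted by $p^{(\theta)}$ in~\cite{SR}.

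\subsection{Kernel Estimates in $L^2$}

We will need estimates built from kernels other than $K$. For a Borel function $L:\R^k\to[0,\infty)$, let $L_n(x):=\sigma_n^{-k}L(x/\sigma_n)$ and
\[
\hat p_n^{L}(x):=\frac1n\sum_{i=1}^n L_n(x-X_i),\qquad
\hat q_n^{L}(x):=\frac1n\sum_{i=1}^n L_n(x-Y_i).
\]
We omit the superscript when $L=K$.

\begin{theorem}\label{theo:L2}
Suppose {\rm(B1)-(B2)} hold. Let $L\ge0$ be bounded and Borel, with $c:=\int L<\infty$. Then, almost surely, $\hat p_n^L\to cp$ and $\hat q_n^L\to cq$ in $L^2$.
\end{theorem}

Second moments suffice here because the off-diagonal part of the squared error has variance $O(n^{-2}\sigma_n^{-k})$. For the bandwidths of~\cite{SR} this is $O(n^{-1-\delta})$ with $\delta>0$, which is summable.

\subsection{Convergence of the Kernel GAN Objective}

For $\varphi>0$ (\textbf{regularizer}), the training objective of~\cite{SR} is
\begin{align*}
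K_n(\theta,\sigma_n,\varphi):={}&
\frac1n\sum_{i=1}^n\log\frac{\hat p_n(X_i)+\varphi}{\hat p_n(X_i)+\hat q_n(X_i)+2\varphi}\\
&+\frac1n\sum_{i=1}^n\log\frac{\hat q_n(Y_i)+\varphi}{\hat p_n(Y_i)+\hat q_n(Y_i)+2\varphi}.
\end{align*}
The symbol $K_n$ will always denote this objective. Its population version is
\[
J(\theta,\varphi):=\int\Big[\,p\log\frac{p+\varphi}{p+q+2\varphi}
+q\log\frac{q+\varphi}{p+q+2\varphi}\,\Big]\dd x .
\]

\begin{theorem}\label{theo:main}
Suppose {\rm(B1)-(B3)} hold. Then, almost surely,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}K_n(\theta,\sigma_n,\varphi)=J(\theta,\varphi)
\qquad\text{for all }\varphi>0 .
\end{equation}
\end{theorem}

The proof applies Theorem~\ref{theo:L2} to three kernels. The first is $K$. The second is the uniform density $B$ on a ball of small radius $\eta$: spreading each $X_i$ over a ball of radius $\eta\sigma_n$ turns the empirical distribution into the density $\hat p_n^B$. The third is the oscillation $W$ of $K$ over balls of radius $\eta$: moving the argument of $\hat p_n$ by less than $\eta\sigma_n$ changes its value by at most $\hat p_n^W$. Thus the error caused by spreading is bounded in terms of kernel estimates whose total mass $\int W$ tends to zero with $\eta$.

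The theorem of Sinn and Rawat is a special case.

\begin{theorem}[Theorem 2.6 in \cite{SR}]\label{theo:SR}
Let the $X_i$ be iid and let the $Z_i$ be iid. Suppose that $X_1$ and each $g_\theta(Z_1)$, $\theta\in\Theta$, have bounded, uniformly continuous densities. Let $K=\phi\circ\pi$ be a compactly supported probability density, where $\pi$ is a polynomial and $\phi\geq0$ is bounded and of bounded variation. Let $\sigma_n\sim Cn^{(\delta-1)/k}$ with $C>0$ and $\delta\in(0,1)$. Then, for every $\theta\in\Theta$, {\rm(\ref{eq:main})} holds almost surely.
\end{theorem}

This formulation makes explicit two conventions used by the proof in~\cite{SR}: the kernel is normalized to match the reference measure of the densities, and $\theta$ is fixed before the null set is chosen. Appendix~A.2 shows that neither can be dropped. The topological assumptions on the output space made in~\cite{SR} are not needed.

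Compact support of $K$ serves only to make the oscillation $W$ integrable for $\eta=1$. Hence the proof of Theorem~\ref{theo:main} also covers Gaussian kernels and their finite mixtures.

\section{CONCLUSIONS}\label{sec:conclusions}

Almost sure convergence of the Kernel GAN objective follows from one variance bound and the continuity of the inner product in $L^2$. The logarithm enters only through a Lipschitz bound, so the same proof applies to the sample average of any Lipschitz function of the two density estimates. The argument does not address 1)~the case $\varphi=0$, where the Lipschitz bound fails, or 2)~convergence uniformly in $\theta$, which requires assumptions on the parameterization of the generator.

\newpage

\section*{A.1: Proofs}

\paragraph{Proof of Theorem~\ref{theo:L2}:}
It suffices to treat $\hat p_n^L$. Its mean is $m_n:=L_n*p$. By Minkowski's integral inequality, $\|m_n\|\le\|L_n\|$, $\;\|m_n\|\le c\|p\|$, and
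\[
\|m_n-cp\|\le\int L(u)\,\|p(\cdot-\sigma_nu)-p\|\dd u\longrightarrow0,
\]
where the limit follows from the continuity of translations in $L^2$ and dominated convergence.

For fixed $n$, put $\xi_i:=L_n(\cdot-X_i)-m_n$ and $H_{ij}:=\langle\xi_i,\xi_j\rangle$. We have $\|\xi_i\|\le2\|L_n\|$ and $\E|\xi_i(x)|\le2m_n(x)$. Using the Cauchy-Schwarz inequality for the first bound and independence for the second, we get
\[
|H_{ij}|\le b_n:=4\sigma_n^{-k}\|L\|^2,\qquad
\E|H_{12}|\le\int\big(\E|\xi_1(x)|\big)^2\dd x\le4c^2\|p\|^2 .
\]
Expanding the square gives
\[
\|\hat p_n^L-m_n\|^2=\frac1{n^2}\sum_{i,j=1}^nH_{ij}\le\frac{b_n}{n}+R_n,
\qquad R_n:=\frac2{n^2}\sum_{i<j}H_{ij},
\]
and $b_n/n\to0$ by (B2). The summands of $R_n$ are orthogonal. Indeed, two different pairs contain an index that occurs only once, and integrating out the corresponding variable gives zero, because $\E\,\xi_i(x)=0$ for all $x$. Hence
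\[
\E R_n^2\le\frac2{n^2}\,\E H_{12}^2\le\frac{2b_n}{n^2}\,\E|H_{12}|
\le 8c^2\|p\|^2\,\frac{b_n}{n^2},
\]
which is summable by (B2). So $\sum_nR_n^2$ has finite expectation, and $R_n\to0$ almost surely. \hfill$\square$

\paragraph{Proof of Theorem~\ref{theo:main}:}
For $\eta\in\{1,\frac12,\frac13,\ldots\}$, let $B=B^{(\eta)}$ be the uniform probability density on the ball $\{u:|u|<\eta\}$, and define $W=W^{(\eta)}$ by
\[
W(u):=\sup\big\{|K(v)-K(v')|\,:\,|v-u|<\eta,\ |v'-u|<\eta\big\}.
\]
The function $W$ is bounded and compactly supported. It is Borel because the sets $\{W>t\}$ are open. As $\eta\to0$, it decreases to zero at each continuity point of $K$, so $\int W\to0$ by dominated convergence. Fix an outcome for which the conclusion of Theorem~\ref{theo:L2} holds for the countably many kernels $K$, $B^{(\eta)}$, $W^{(\eta)}$. Almost every outcome has this property, and the rest of the proof is deterministic.

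Let $\varphi>0$, and for $r,s\ge0$ put
\[
F(r,s):=\log\frac{2(r+\varphi)}{r+s+2\varphi}.
\]
Then $F(0,0)=0$, and both partial derivatives of $F$ are at most $1/\varphi$ in absolute value. Therefore $f_n:=F(\hat p_n,\hat q_n)$ and $f:=F(p,q)$ belong to $L^2$, and $f_n\to f$ in $L^2$.

Suppose $|y-x|<\eta\sigma_n$. Applying the definition of $W$ to each summand gives $|\hat p_n(y)-\hat p_n(x)|\le\hat p_n^W(x)$, and likewise for $\hat q_n$. Thus
\[
|f_n(y)-f_n(x)|\le\frac1\varphi\big(\hat p_n^W(x)+\hat q_n^W(x)\big).
\]
Take $y=X_i$ and integrate over $x$ against the probability density $B_n(x-X_i)$, which vanishes unless $|X_i-x|<\eta\sigma_n$. Averaging over $i$, we obtain
\begin{equation}\label{eq:key}
\Big|\frac1n\sum_{i=1}^nf_n(X_i)-\big\langle f_n,\hat p_n^B\big\rangle\Big|
\le\frac1\varphi\big\langle\hat p_n^W+\hat q_n^W,\ \hat p_n^B\big\rangle .
\end{equation}
Every function inside the two inner products in (\ref{eq:key}) converges in $L^2$. Hence
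\[
\limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^nf_n(X_i)-\langle f,p\rangle\Big|
\le\frac{\langle p+q,\,p\rangle}{\varphi}\int W .
\]
Letting $\eta\to0$ shows that $\frac1n\sum_i f_n(X_i)\to\langle f,p\rangle$. After subtracting $\log2$, this says that the first term of $K_n(\theta,\sigma_n,\varphi)$ converges to the first term of $J(\theta,\varphi)$. Exchanging the two samples gives the second term. \hfill$\square$

\paragraph{Proof of Theorem~\ref{theo:SR}:}
We check the assumptions of Theorem~\ref{theo:main}. Bounded densities are square-integrable, which gives (B1). Since $\sigma_n\to0$ and $n\sigma_n^k\sim C^kn^\delta$, (B2) holds. For (B3), note that $\pi$ is not constant, because $K$ is a probability density. So each level set of $\pi$ has measure zero. A function of bounded variation is Borel and has at most countably many discontinuities. Hence $K$ is Borel, and is continuous at every point outside countably many level sets of $\pi$. \hfill$\square$

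\section*{A.2: Conventions in the statement}

\textbf{Normalization.} In~\cite{SR}, the densities are taken with respect to a measure ${\rm d}\mu=w\dd x$, and the value of $c=\int K$ is not specified. Write $p_\mu,q_\mu$ for these densities, so that $p=wp_\mu$ and $q=wq_\mu$. The proof in~\cite{SR} uses that $\E\hat p_n\to p_\mu$ and $\E\hat q_n\to q_\mu$. Since these means converge in $L^1$ to $cp$ and $cq$, this amounts to assuming $p_\mu=cp$ and $q_\mu=cq$ almost everywhere. Theorem~\ref{theo:main} covers every such case. The objective is unchanged when $(K,\varphi)$ is replaced by $(K/c,\varphi/c)$, so its limit is
\[
J(\theta,\varphi/c)=\int\Big[\,p_\mu\log\frac{p_\mu+\varphi}{p_\mu+q_\mu+2\varphi}
+q_\mu\log\frac{q_\mu+\varphi}{p_\mu+q_\mu+2\varphi}\,\Big]\dd\mu ,
\]
which is the limit stated in~\cite{SR}.

Without a normalization the statement fails. If $\mu$ is the Lebesgue measure and $c\ne1$, the limit is still $J(\theta,\varphi/c)$. When $p$ and $q$ have disjoint supports, $J(\theta,\cdot)$ is strictly decreasing, so this limit differs from $J(\theta,\varphi)$.

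\textbf{The null set.} Our null set does not depend on $\varphi$. As in the proof in~\cite{SR}, it may depend on $\theta$, and the hypotheses of Theorem~\ref{theo:SR} do not allow more. To see this, let $k=1$, let $K$ be the indicator function of $[-\frac12,\frac12]$, and let $X_i$ and $Z_i$ have the symmetric triangular density on $[0,1]$. Let $(S_\theta)_{\theta\in\R}$ list the countable subsets of $[0,1]$. Put $g_\theta(z):=2$ for $z\in S_\theta$, and $g_\theta(z):=z$ otherwise. For every $\theta$ we have $q=p$, and so $J(\theta,\varphi)=-\log4$. However, for almost every outcome there is a $\theta$ such that $S_\theta$ contains all the $Z_i$. For this $\theta$ and $\sigma_n<1$, we have $\hat q_n(X_i)=\hat p_n(Y_i)=0$ and $\hat q_n(Y_i)=1/\sigma_n$. The first term of the objective is then at least $-\log2$ and the second tends to zero, so the objective does not converge to $-\log4$.

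\end{document}
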